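\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathrm E}
\newcommand{\G}{\mathcal G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gaussian Networks with Trainable Covariances Beat the\\ Classical Sobolev Approximation Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A one-hidden-layer network with $n$ Gaussian neurons approximates functions of $d$ variables and Sobolev smoothness $r$ with error $O(n^{-r/d})$. Counting arguments give a lower bound of order only $(n\log n)^{-r/d}$, which leaves open whether the logarithm can be removed. We prove that it cannot when $d\ge2$ and each neuron has its own covariance matrix. For $d\ge3$, the worst-case error is $O((n\log n/\log\log n)^{-r/d})$, so the lower bound has the correct power of $\log n$. For $d=2$, we obtain a smaller but unbounded gain. In contrast, if the neurons share one trainable covariance matrix, we prove that the exact order is $n^{-r/d}$ in every dimension. The upper bounds rest on a normal approximation for sums of random elongated Gaussians that remains valid with far fewer summands than dimensions.
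\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item Shallow anisotropic Gaussian networks beat the rate $n^{-r/d}$ on a whole Sobolev ball if and only if $d\ge2$.
\item For $d\ge3$, the optimal width is determined up to a $\log\log$ factor.
\item With a shared covariance, $n^{-r/d}$ is optimal even for unbounded weights.
\end{itemize}

\section{Introduction}

Radial basis function (RBF) networks represent a function as a linear combination of localized units, most often Gaussians \citep{BL88,PG90}. In the simplest model, all units have the same shape, and training selects their centers and weights. In a more flexible model, each unit also has its own covariance matrix and can be stretched and rotated. Such anisotropic units appear in mixture models and in Gaussian splatting \citep{KKLD23}. They are well suited to directional features such as edges \citep{EHR19}. It is less clear that they should help when the target is only known to be smooth.

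On the theoretical side, Gaussian networks are universal approximators \citep{PS91}, and $n$ neurons achieve the error $O(n^{-r/d})$ for targets of smoothness $r$ in $d$ variables \citep{Mh96,KP02,HR10}. Recent work on shallow networks with smooth ridge activations obtains the same order \citep{FW26,LMX26}. This order is optimal among methods whose parameters depend continuously on the target \citep{DHM89}. Without that restriction, lower bounds come from counting sign patterns and have the form $(n\log n)^{-r/d}$. They were established by \citet{MM00} for sigmoidal networks and by \citet{MM01} for dictionaries made of the affine images of one function, which is the setting of anisotropic Gaussians. To our knowledge, the logarithmic gap for Gaussian networks has remained open since then. Deep ReLU networks do beat the continuous rate \citep{Ya18,SYZ22}, but those constructions extract bits by composing layers, which a single hidden layer cannot do.

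In this work, we show that for anisotropic Gaussians it is the classical upper bound that is not sharp. Our contributions are the following.
\begin{itemize}
\item For $d\ge3$, we improve the upper bound to $(n\log n/\log\log n)^{-r/d}$, including in the uniform norm. For $d=2$, we prove a rate that is $o(n^{-r/2})$.
\item We prove a general sparse approximation theorem. If a tight frame in dimension $N$ has correlations with a sufficiently small third moment, then \emph{every} vector is close to a combination of $o(N)$ of its elements.
\item For networks with one shared covariance, we remove the logarithm from the lower bound. The gain above is therefore due to the individual shapes of the neurons.
\end{itemize}

Section~\ref{sec2} states the results, Section~\ref{sec3} gives two examples, and Section~\ref{sec4} lists what remains open. The theorems are proved in the appendices.

\section{Approximation ability of Gaussian networks with individual and shared covariances}
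\label{sec2}

Let $\Omega=[0,1]^d$. We denote by $\G_n$ the set of networks
\begin{equation}
\Phi(x)=\sum_{i=1}^n a_i\exp\bigl(-(x-c_i)^TA_i(x-c_i)\bigr),
\end{equation}
where $a_i\in\R$, $c_i\in\R^d$, and the $A_i$ are symmetric positive definite. No bounds are imposed on these parameters. The subset with $A_1=\dots=A_n$ is denoted by $\G_n^{\rm sh}$. We study the worst-case error
\begin{equation}
\mathcal E_n=\sup_{\|f\|_{W^r_p(\Omega)}\le1}\ \inf_{\Phi\in\G_n}\|f-\Phi\|_{L^q(\Omega)}
\end{equation}
and its analogue $\mathcal E_n^{\rm sh}$ for $\G_n^{\rm sh}$.

\begin{assumption}
\label{ass}
The smoothness $r\ge1$ is an integer, $2\le p\le\infty$, and $1\le q\le p$.
\end{assumption}

Unless stated otherwise, the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $d,r,p,q$.

\subsection{Networks with individual covariances}

\begin{theorem}
\label{thm1}
Under Assumption~\ref{ass}, for $d\ge2$ and all sufficiently large $n$,
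\begin{equation}
(n\log n)^{-r/d}\lesssim\mathcal E_n\lesssim\bigl(n\lambda_d(n)\bigr)^{-r/d},
\qquad
\lambda_d(n)=
\begin{cases}
\dfrac{\log n}{\log\log n},&d\ge3,\\[3mm]
\dfrac{\log\log n}{\log\log\log n},&d=2.
\end{cases}
\end{equation}
\end{theorem}

The upper bound is the new part and is proved in Appendix~\ref{appB}. The lower bound is of the type given by \citet{MM01}, and we include a proof in Appendix~\ref{appC}.

The idea of the upper bound is as follows. At resolution $1/K$, a function has about $K^d$ degrees of freedom. For $d\ge3$, the number of essentially different needle-shaped Gaussians of thickness $1/K$ exceeds $K^d$ by a power of $K$. Selecting one needle can therefore convey about $\log K$ bits. A direct greedy argument does not exploit this, because we cannot guarantee that an arbitrary target is unusually well correlated with any needle. The next theorem avoids the need for such a guarantee.

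\begin{theorem}
\label{thm2}
For each $B\ge1$, there are constants $L_0$ and $C$ with the following property. Let $\mathcal H$ be a real separable Hilbert space, and let $P$ be the orthogonal projection onto a subspace $H$ of dimension $N$. Let $V,V'$ be independent, identically distributed random elements with values in a Borel set $\mathcal D\subset\mathcal H$. Let $L\ge L_0$, $\kappa=e^{-L}$, and $\kappa^{1/12}\le\varepsilon\le1/L$. Suppose that
\begin{enumerate}
\item[(i)] $\E[\ip gV V]=g/N$ for every $g\in H$;
\item[(ii)] $\|PV\|\le B$ and $\|V-PV\|\le\varepsilon^4$ almost surely;
\item[(iii)] $N\,\E|\ip{PV}{PV'}|^3\le\kappa$.
\end{enumerate}
Then, for every $g\in H$, there are $V_1,\dots,V_n\in\mathcal D$ and $\alpha_1,\dots,\alpha_n\in\R$ such that
\begin{equation}
n\le C\frac NL\log\frac1\varepsilon,\qquad
\Bigl\|g-\sum_i\alpha_iV_i\Bigr\|\le C\varepsilon\|g\|,\qquad
\sum_i|\alpha_i|\le3\varepsilon^{-2}\sqrt N\,\|g\|.
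\end{equation}
\end{theorem}

Appendix~\ref{appA} contains the proof. It constructs two random sparse sums whose projections onto $H$ are close in law to $g+\sigma Z$ and $\sigma Z$, where $Z$ is a standard Gaussian vector. After coupling the two sums, the noise cancels in their difference.

Sparse approximation in redundant frames was studied by \citet{AT08}. Our geometrically varying coefficients are borrowed from sparse regression codes \citep{VST14}, where the dictionary has independent Gaussian entries. Theorem~\ref{thm2} applies to a prescribed dictionary and to all targets.

\subsection{Networks with a shared covariance}

\begin{theorem}
\label{thm3}
Under Assumption~\ref{ass}, $\mathcal E_n^{\rm sh}\asymp n^{-r/d}$ for every $d\ge1$.
\end{theorem}

Here the upper bound is classical, and the lower bound is the new part. Both are proved in Appendix~\ref{appC}. We can now decide in every dimension whether the classical rate is optimal for $\G_n$.

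\begin{corollary}
Under Assumption~\ref{ass}, $\mathcal E_n\asymp n^{-r/d}$ if $d=1$, and $\mathcal E_n=o(n^{-r/d})$ if $d\ge2$.
\end{corollary}

\begin{proof}
By Theorems~\ref{thm1} and~\ref{thm3}, only the lower bound for $d=1$ remains. A nonzero combination of $n$ univariate Gaussians with distinct variances has at most $2(n-1)$ zeros \citep{KMV10}. By perturbing the variances, every $\Phi\in\G_n$ has at most $2(n-1)$ sign changes.

Divide $[0,1]$ into $10n$ equal intervals, and place on them translates of one smooth bump with heights $\pm cn^{-r}$ and alternating signs. Their sum lies in the Sobolev ball. If its $L^1$ distance from $\Phi$ is a sufficiently small multiple of $n^{-r}$, then $\Phi$ takes the correct sign somewhere in all but $n$ of the intervals. This gives at least $8n-1$ sign changes, a contradiction.
\end{proof}

\section{Examples}
\label{sec3}

\begin{example}
Consider uniform approximation, with error $\delta$, of bounded Lipschitz functions on $[0,1]^3$. With a shared covariance, the required number of neurons is of exact order $\delta^{-3}$. With individual covariances, it lies between constant multiples of
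\[
\frac{\delta^{-3}}{\log(1/\delta)}
\qquad\text{and}\qquad
\frac{\delta^{-3}\log\log(1/\delta)}{\log(1/\delta)}.
\]
Thus the number of neurons per voxel of side $\delta$ tends to zero, without any directional assumption on the target.
\end{example}

\begin{example}
Let $\mathcal D$ be a union of $m\le\sqrt N$ mutually unbiased orthonormal bases of $\mathcal H=H=\R^N$, so that vectors from different bases have inner product $\pm N^{-1/2}$. For $V$ uniform on $\mathcal D$, we have $N\E|\ip V{V'}|^3\le2/m$. For large $m$, Theorem~\ref{thm2} approximates every vector to relative error $O(1/\log m)$ with $O(N\log\log m/\log m)$ elements. A single orthonormal basis needs $(1-o(1))N$ elements for this accuracy in the worst case.
\end{example}

\section{Summary and conclusion}
\label{sec4}

We showed that the logarithm in the lower bound for Gaussian networks can be removed when the covariance is shared, and cannot be removed when the covariances are individual and $d\ge2$. For $d\ge3$, we obtained
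\[
\mathcal E_n=n^{-r/d}(\log n)^{-r/d+o(1)}.
\]

Three questions remain open. First, we have not determined the exact order of $\mathcal E_n$: our bounds differ by $(\log\log n)^{r/d}$ for $d\ge3$, and by more for $d=2$. Second, isotropic neurons with individually trained widths lie between our two models, and neither argument decides that case for $d\ge2$. Third, our upper bound is an existence result, and we do not know whether the networks can be found efficiently.

\appendix

\section{Proof of Theorem~\ref{thm2}}
\label{appA}

In this appendix, constants depend only on $B$, and $L$ is large. We write $v=PV$, $v'=PV'$, and
\[
a^2=\frac{L}{4B^2}\ge1,\qquad \tau=\frac{a^2}N .
\]
The vectors $Z,Z'$ are standard Gaussian in $H$ and independent of everything else. We write $W_1$ for the Wasserstein-1 distance between the laws of two random vectors.

By (i), $\E vv^T=I/N$, so $\E\ip v{v'}^2=1/N$. Jensen's inequality and (iii) then give
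\begin{equation}
N^{-1/2}\le\kappa,\qquad\text{and hence}\qquad \tau\sqrt N\le Le^{-L}.
\label{small}
\end{equation}

We replace summands by Gaussians one at a time, as in \citet{Zh18}. Each replacement is estimated by the moment expansion for Gaussian mixtures; see, e.g., \citet{WY20}.

\begin{lemma}
\label{lem:step}
Let $\eta\in\{-1,1\}$ be a random sign, possibly dependent on $V$. Put $w=a\eta v$ and $m=\E w$. Then
\[
W_1\bigl(w+Z,\ m+\sqrt{1+\tau}\,Z\bigr)\le\kappa^{1/4}N^{-1/2}.
\]
\end{lemma}

\begin{proof}
We have $\E ww^T=\tau I$, which implies $\|m\|^2\le\tau$. Let $\zeta\sim\mathcal N(m,\tau I)$, so that $\zeta+Z$ has the law of $m+\sqrt{1+\tau}Z$. With respect to the standard Gaussian measure $\gamma$, the density of $w+Z$ is
\[
\pi_w(x)=\E\exp(\ip wx-\|w\|^2/2),
\]
and similarly for $\zeta$. For independent $w$ and $\zeta$, we have $\int\pi_w\pi_\zeta\,d\gamma=\E e^{\ip w\zeta}$. Expanding the exponentials gives
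\[
\chi^2:=\|\pi_w-\pi_\zeta\|_{L^2(\gamma)}^2=\sum_{k\ge0}\frac{\|\E w^{\otimes k}-\E\zeta^{\otimes k}\|^2}{k!}.
\]
The terms $k=0,1$ vanish, and the term $k=2$ equals $\|m\|^4/2$. If $w',\zeta'$ are independent copies, then $\|\E w^{\otimes k}\|^2=\E\ip w{w'}^k$, and likewise for $\zeta$. Therefore,
\[
\chi^2\le\tau^2+2\E\bigl[|\ip w{w'}|^3e^{|\ip w{w'}|}\bigr]+2\E\bigl[|\ip\zeta{\zeta'}|^3e^{|\ip\zeta{\zeta'}|}\bigr].
\]
Since $|\ip w{w'}|\le L/4$, the first expectation is at most $a^6\kappa^{3/4}/N$. For the second, write
\[
\ip\zeta{\zeta'}=\|m\|^2+\sqrt\tau\ip m{Z+Z'}+\tau\ip Z{Z'}.
\]
This variable has $L^6$ norm $O(\tau\sqrt N)$. Moreover, $\E e^{2|\ip\zeta{\zeta'}|}=O(1)$, by Eq.~\eqref{small} and the identity $\E e^{t\ip Z{Z'}}=(1-t^2)^{-N/2}$. This also justifies the expansions above. By Cauchy--Schwarz, the second expectation is $O(a^6N^{-3/2})$. Using Eq.~\eqref{small} again, we obtain
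\[
\chi^2\le CL^3\kappa^{3/4}/N\le\kappa^{1/2}/N.
\]

If $F$ is 1-Lipschitz, the Gaussian Poincar\'e inequality gives $\operatorname{Var}_\gamma F\le1$. Hence $|\int F(\pi_w-\pi_\zeta)\,d\gamma|\le\chi$, and Kantorovich duality finishes the proof.
\end{proof}

Assume $\|g\|=1$, and set $X=N\ip gV$. Then $\E[XV]=g$ and $\E X^2=N$. Split $X=X_1+X_2$, where $X_1=X\mathbf 1\{|X|\le\varepsilon^{-2}\sqrt N\}$. Then $\E|X_2|\le\varepsilon^2\sqrt N$.

We treat $\E[X_2V]$, if it is nonzero, by Maurey's sampling argument \citep{Pi81}. Draw $n_0=\lceil N/L\rceil$ independent samples from the law of $V$ reweighted by $|X_2|/\E|X_2|$, and average the vectors $(\E|X_2|)\operatorname{sign}(X_2)V$. The average has mean $\E[X_2V]$, and its root mean square error is at most
\[
(B+1)\,\E|X_2|/\sqrt{n_0}\le(B+1)\varepsilon^2\sqrt L\le(B+1)\varepsilon.
\]
Some realization has at most this error, and its coefficients have absolute sum $\E|X_2|$.

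It remains to approximate $\E[X_1V]$. Let $n_1$ be the least integer with $(1+\tau)^{n_1/2}\ge\varepsilon^{-4}$, so that $n_1\le C(N/L)\log(1/\varepsilon)$. Set $\sigma_j=\sigma_0(1+\tau)^{j/2}$, where $\sigma_0$ is determined by
\[
\sum_{j=0}^{n_1-1}\sigma_j=S:=\frac{\varepsilon^{-2}\sqrt N}{a}.
\]
We have $\sigma_{n_1}-\sigma_0=S(\sqrt{1+\tau}-1)\le S\tau/2$ and $\sigma_0\le\varepsilon^4\sigma_{n_1}$, so $\sigma_{n_1}\le S\tau$. Together with $a\le1/\varepsilon$ and $\sigma_{j+1}^2-\sigma_j^2=\tau\sigma_j^2$, this gives
\begin{equation}
\sigma_{n_1}\sqrt N\le\varepsilon^{-3},\qquad
\sigma_0\sqrt N\le\varepsilon,\qquad
a^2\sum_{j<n_1}\sigma_j^2\le N\sigma_{n_1}^2\le\varepsilon^{-6}.
\label{sigmas}
\end{equation}

Since $|X_1|\le aS$, there is a random sign with $\E[\eta\mid V]=X_1/(aS)$. For independent copies $(\eta_j,V_j)$ of $(\eta,V)$, define
\[
Y=\sum_{j<n_1}a\sigma_j\eta_jV_j,\qquad\text{so that}\qquad \E Y=\E[X_1V].
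\]
By Lemma~\ref{lem:step}, the law of $\sigma_jZ+a\sigma_j\eta_jPV_j$ is within $\sigma_j\kappa^{1/4}N^{-1/2}$ of the law of $\sigma_jm+\sigma_{j+1}Z$. Convolution does not increase $W_1$. Applying this successively for $j=0,\dots,n_1-1$ yields
\[
W_1\bigl(\sigma_0Z+P(Y-\E Y),\ \sigma_{n_1}Z\bigr)\le S\kappa^{1/4}N^{-1/2}\le\varepsilon^{-2}\kappa^{1/4}\le\varepsilon.
\]
By Eq.~\eqref{sigmas}, it follows that $W_1(P(Y-\E Y),\sigma_{n_1}Z)\le2\varepsilon$.

Define $Y'$ in the same way, but with fair signs independent of the $V_j$. The same estimate holds for $Y'$, and $\E Y'=0$. Hence $P(Y-\E Y)$ and $PY'$ have a coupling with mean distance at most $4\varepsilon$. Using regular conditional distributions, extend it to a coupling of the two underlying families $(\eta_j,V_j)_j$. Each family keeps its own law, so its members remain independent. By (ii) and Eq.~\eqref{sigmas},
\[
\E\|(I-P)(Y-\E Y)\|^2\le\varepsilon^8a^2\sum_j\sigma_j^2\le\varepsilon^2,
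\]
and likewise for $Y'$. Therefore,
\[
\E\bigl\|Y-Y'-\E[X_1V]\bigr\|\le6\varepsilon.
\]
Choose a realization with error at most $6\varepsilon$. It has $2n_1$ terms, whose coefficients have absolute sum $2aS=2\varepsilon^{-2}\sqrt N$. Adding the approximation of $\E[X_2V]$ proves Theorem~\ref{thm2}. \qed

\section{Proof of the upper bound in Theorem~\ref{thm1}}
\label{appB}

We first work on the torus $\R^d/(2\pi\Z)^d$ with its normalized measure. Let $Q_R=\{k\in\Z^d:|k|_\infty\le R\}$. Fix $s=r+2d+2$, and define
\[
\|u\|_{(K)}^2=\sum_{k\in\Z^d}\max(1,|k|_\infty/K)^{2s}\,|\hat u(k)|^2 .
\]
Let $G_\Sigma$ be the centered Gaussian density with covariance $\Sigma$. A \emph{periodic Gaussian} is a function
\begin{equation}
\sum_{k\in\Z^d}e^{-k^T\Sigma k/2}e^{ik\cdot(x-b)}=(2\pi)^d\sum_{z\in\Z^d}G_\Sigma(x-b-2\pi z).
\label{per}
\end{equation}
Finally, put
\[
\kappa(K)=\begin{cases}K^{-1/10},&d\ge3,\\(\log K)^{-1/2},&d=2,\end{cases}
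\qquad L(K)=\log\frac1{\kappa(K)}.
\]

\subsection{Approximation at one resolution}

\begin{lemma}
\label{lem:one}
Let $K$ be a sufficiently large integer and $L=L(K)$. For every real trigonometric polynomial $u$ with frequencies in $Q_K$, there is a linear combination $\Phi$ of at most $CK^d(\log L)/L$ periodic Gaussians such that
\[
\|u-\Phi\|_{(K)}\le C\|u\|_2/L.
\]
Its coefficients have absolute sum at most $K\|u\|_2$, and its covariances satisfy $K^{-2}I\preceq\Sigma\preceq2K^{-1}I$.
\end{lemma}

\begin{proof}
Set
\[
D=d+3,\quad M=DK,\quad N=|Q_M|,\quad t=K^{-2}\log L,\quad\varepsilon=L^{-d-1}.
\]
Draw the following variables independently:
\begin{itemize}
\item $\ell$, uniform on the powers of two in $[M^{1/4},M^{1/2}]$;
\item $\theta$, uniform on the unit sphere, and $b$, uniform on the torus;
\item $h\in\R^d$, with the Cauchy law $\E e^{i\xi\cdot h}=e^{-|\xi|}$.
\end{itemize}
With $\rho=1-\ell^{-1/2}$, define
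\[
\phi(k)=\exp\bigl(-(\ell\,\theta\cdot k/M)^2\bigr),\qquad
\mu(k)=\sqrt{\ell/N}\ \phi(k)\,e^{-ik\cdot b}\bigl(1-\rho e^{-ik\cdot h/M}\bigr).
\]
The numbers $e^{-t|k|^2}\mu(k)$ are the Fourier coefficients of a combination of two periodic Gaussians. Their common covariance is $2tI+2(\ell/M)^2\theta\theta^T$, which satisfies the stated bounds for large $K$.

\emph{The spectrum is nearly flat.} Let $\beta(k)=N\E|\mu(k)|^2$. For $k\in Q_M$ and $\xi=k/M$,
\[
\E_\theta\,\phi(k)^2\asymp\frac1{1+\ell|\xi|},\qquad
\E_h|1-\rho e^{-i\xi\cdot h}|^2=\frac1\ell+2\rho(1-e^{-|\xi|})\asymp\frac{1+\ell|\xi|}{\ell}.
\]
The first estimate holds because a coordinate of $\theta$ has a density bounded above and below on $[-\frac12,\frac12]$. Thus $\beta(k)\asymp1$ on $Q_M$.

\emph{Two lattice sums.} Let primes denote an independent copy, and let $\omega\in[0,\pi]$ be the angle between $\theta$ and $\theta'$. For $R\ge M$ and $\ell\le\ell'$,
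\begin{equation}
\sum_{k\in Q_R}\phi(k)\lesssim\frac{R^d}\ell,\qquad
\sum_{k\in Q_M}\phi(k)\phi'(k)\lesssim\frac N{\ell'}\,\Theta,\qquad
\Theta:=\min\Bigl(1,\frac1{\ell\sin\omega}\Bigr).
\label{slab}
\end{equation}
Indeed, since $\ell\le M$, we have $\phi(k)\le C\exp(-\frac12(\ell\theta\cdot x/M)^2)$ for $x$ in the unit cube centered at $k$. The sums are therefore bounded by Gaussian integrals over balls of radius $CR$ and $CM$. Integrating in the direction $\theta$ gives $CR^{d-1}M/\ell$ for the first sum. Integrating in the direction $\theta'$ gives $CN/\ell'$ for the second. Integrating instead over the plane spanned by $\theta$ and $\theta'$ gives $CM^d/(\ell\ell'\sin\omega)$.

\emph{The Hilbert space.} Let $\mathcal H$ be the real Hilbert space of square-summable sequences on $\Z^d$ with $x(-k)=\overline{x(k)}$. Let $H$ consist of those supported in $Q_M$; its real dimension is $N$. Define
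\[
V(k)=W(k)\mu(k),\qquad
W(k)=\begin{cases}\beta(k)^{-1/2},&k\in Q_M,\\ (|k|_\infty/K)^se^{-t|k|^2},&k\notin Q_M.\end{cases}
\]
We check the hypotheses of Theorem~\ref{thm2} with $\kappa=\kappa(K)$. The inequalities $\kappa^{1/12}\le\varepsilon\le1/L$ hold for large $K$.

Averaging over $b$ gives $\E[V(k)\overline{V(k')}]=0$ for $k\ne k'$. Also, $\E|V(k)|^2=1/N$ on $Q_M$. This proves (i).

By Eq.~\eqref{slab}, $\sum_{k\in Q_R}|\mu(k)|^2\lesssim(R/M)^d$. Hence $\|PV\|\le B$ for a constant $B$. Summing over the shells $Q_{2^{j+1}M}\setminus Q_{2^jM}$ gives
\[
\|V-PV\|^2\lesssim\sum_{j\ge0}2^{j(d+2s)}L^{-2D^24^j}\lesssim L^{-2D^2}.
\]
Since $D^2>4d+4$, this proves (ii) for large $K$.

For (iii), write $v=PV$, and condition on all variables except $b$ and $b'$. By symmetry, suppose that $\ell\le\ell'$. Eq.~\eqref{slab} gives
\[
|\ip v{v'}|\le\sum_k|v(k)v'(k)|\lesssim\sqrt{\ell/\ell'}\ \Theta.
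\]
By Parseval's identity and the bound $|v(k)v'(k)|\lesssim\sqrt{\ell\ell'}/N$,
\[
\E_{b,b'}\ip v{v'}^2=\sum_k|v(k)v'(k)|^2\lesssim\ell\,\Theta/N.
\]
Multiplying these estimates, we find
\begin{equation}
N\,\E_{b,b'}|\ip v{v'}|^3\lesssim\sqrt{\ell/\ell'}\ \ell\,\Theta^2.
\label{third}
\end{equation}
The density of $\omega$ is proportional to $\sin^{d-2}\omega$.
\begin{itemize}
\item If $d\ge3$, the bound $\Theta^2\le(\ell\sin\omega)^{-3/2}$ gives $\E_\omega\Theta^2\lesssim\ell^{-3/2}$. The mean of Eq.~\eqref{third} is then $O(M^{-1/8})$.
\item If $d=2$, then $\E_\omega\Theta^2\lesssim1/\ell$. There are at least $c\log M$ possible lengths, and they form a geometric progression. The mean of Eq.~\eqref{third} is then at most $C\,\E\sqrt{\min(\ell,\ell')/\max(\ell,\ell')}=O(1/\log M)$.
\end{itemize}
In both cases, (iii) holds for large $K$.

\emph{Conclusion.} Apply Theorem~\ref{thm2} to $g(k)=W(k)e^{t|k|^2}\hat u(k)$. Since $e^{t|k|^2}\le L^d$ on $Q_K$, we have $\|g\|\lesssim L^d\|u\|_2$. Write the resulting elements as $V_i=W\mu_i$, and define $\Phi$ by $\hat\Phi(k)=e^{-t|k|^2}\sum_i\alpha_i\mu_i(k)$. It has the required number of terms. For all $k$, we have $\max(1,|k|_\infty/K)^se^{-t|k|^2}\lesssim W(k)$. Therefore,
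\[
\|u-\Phi\|_{(K)}\lesssim\Bigl\|g-\sum_i\alpha_iV_i\Bigr\|\lesssim\varepsilon L^d\|u\|_2=\|u\|_2/L.
\]
The coefficients of $\Phi$ have absolute sum at most $C\varepsilon^{-2}L^dM^{1/4}\|u\|_2\le K\|u\|_2$.
\end{proof}

\subsection{Summation over resolutions}

Let $\|f\|_{W^r_p(\Omega)}\le1$, and extend $f$ to the torus with a comparable norm. Let $K=2^J$ be large. A de la Vall\'ee Poussin mean of $f$ gives a real trigonometric polynomial $F$ with frequencies in $Q_K$ such that
\begin{equation}
\|f-F\|_p\lesssim K^{-r},\qquad\|F\|_{W^r_2}\lesssim1.
\label{jackson}
\end{equation}
The second bound uses $p\ge2$.

Let $\Pi_j$ be the Fourier projection onto $Q_{2^j}$, and put $L_j=L(2^j)$. Fix a large constant $j_0$, and set $e_{j_0}=\Pi_{j_0}F$. For $j_0<j\le J$, let $\Phi_j$ be the approximation given by Lemma~\ref{lem:one}, at resolution $2^j$, of
\[
u_j=\Pi_je_{j-1}+(\Pi_j-\Pi_{j-1})F,
\]
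and set
\[
e_j=\Pi_jF-\sum_{j_0<i\le j}\Phi_i=(I-\Pi_j)e_{j-1}+u_j-\Phi_j.
\]
Write $x_j=\|e_j\|_{(2^j)}$. Then $\|u_j\|_2\le x_{j-1}+C2^{-jr}$, and
\[
x_j\le2^{-s}x_{j-1}+\frac C{L_j}\bigl(x_{j-1}+2^{-jr}\bigr).
\]
We have $s\ge r+3$, $L_j\to\infty$, and $L_j/L_{j-1}\to1$. If $j_0$ is large enough, the numbers $y_j=2^{jr}L_jx_j$ therefore satisfy $y_j\le y_{j-1}/2+C$, and so they are bounded. In particular, $\|u_j\|_2\lesssim1$, and
\begin{equation}
F=\sum_{j_0<j\le J}\Phi_j+e_J,\qquad\|e_J\|_{(K)}\lesssim K^{-r}/L_J.
\label{resid}
\end{equation}

We next replace the periodic Gaussians by ordinary ones. In each periodic Gaussian of $\Phi_j$, keep the terms of Eq.~\eqref{per} whose centers lie within distance $1+A\sqrt{J2^{-j}}$ of $\Omega$, where $A$ is a large constant. The covariance bounds give $G_\Sigma(y)\le2^{jd}\exp(-2^j|y|^2/4)$. Hence the discarded terms sum to at most $C2^{Jd}e^{-A^2J/8}$ on $\Omega$. The coefficients of all the $\Phi_j$ have absolute sum $O(2^J)$, so the total truncation error is $O(K^{-r})$ for a suitable $A$. The number of Gaussians kept is at most
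\begin{equation}
C\sum_{j_0<j\le J}2^{jd}\frac{\log L_j}{L_j}\Bigl(1+(J2^{-j})^{d/2}\Bigr)\lesssim K^d\,\frac{\log L_J}{L_J}.
\label{count}
\end{equation}

\subsection{Correction in the uniform norm}

The residual $e_J$ is small in mean square but may have large peaks. We remove them by Gaussian mollification followed by quadrature, a standard device for RBF networks \citep{PS91,MS96,HR10,XS26}.

\begin{lemma}
\label{lem:local}
Let $\psi$ be supported in $[-1,1]^d$, with $\|\psi\|_{C^{d+1}}\le h$ and $h\ge1$. There is a combination $\Psi$ of at most $Ch^2$ Gaussians with $|\psi(x)-\Psi(x)|\le Ce^{-|x|}$ on $\R^d$.
\end{lemma}

\begin{proof}
Put $m=d+1$, $\sigma=h^{-1/m}$, and $\Gamma=\sum_{i=1}^m(-1)^{i-1}\binom miG_{i^2\sigma^2I}$. Up to sign, $\psi-\Gamma*\psi$ is the mean of the $m$th difference of $\psi$ with a step distributed as $\mathcal N(0,\sigma^2I)$. It is therefore bounded by $Ch\sigma^m=C$. Define
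\[
\Psi(x)=\sigma^{2d}\sum_{z\in\Z^d}\psi(\sigma^2z)\,\Gamma(x-\sigma^2z).
\]
This function has $O(\sigma^{-2d})=O(h^2)$ Gaussian terms. The derivatives of order $m$ of $y\mapsto\psi(y)\Gamma(x-y)$ have $L^1$ norm $O(h\sigma^{-m})$. Poisson summation gives
\[
|\Psi(x)-\Gamma*\psi(x)|\lesssim h\sigma^{-m}\sum_{k\ne0}(\sigma^2/|k|)^m\lesssim1.
\]
Finally, for $|x|\ge2\sqrt d$, we have $\psi(x)=0$ and $|\Psi(x)|\lesssim\sigma^{-m-d}e^{-|x|^2/(8m^2\sigma^2)}\lesssim e^{-|x|}$.
\end{proof}

Let $U(y)=K^re_J(y/K)$. By Eq.~\eqref{resid}, its squared $W^s_2$ norm on $[-1,K+1]^d$ is $O(K^d/L_J^2)$. Take a smooth function $\varphi$ supported in $[-1,1]^d$ whose integer translates sum to one. For $z\in\{0,\dots,K\}^d$, let $h_z=\|U\varphi(\cdot-z)\|_{C^{d+1}}$. Since $s>d+1+d/2$, the Sobolev embedding on the cubes $z+[-1,1]^d$ gives
\[
\sum_zh_z^2\lesssim K^d/L_J^2.
\]
The pieces $U\varphi(\cdot-z)$ with $h_z\le1$ have a uniformly bounded sum, and we discard them. We apply Lemma~\ref{lem:local} to each remaining piece. Since $\sum_ze^{-|y-z|}$ is bounded, this approximates $U$ on $[0,K]^d$ with uniform error $O(1)$. After rescaling, $O(K^d/L_J^2)$ Gaussians approximate $e_J$ on $\Omega$ with uniform error $O(K^{-r})$.

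Together with Eqs.~\eqref{jackson}--\eqref{count}, this gives a network with at most $CK^d(\log L_J)/L_J$ neurons and $L^p(\Omega)$ error $O(K^{-r})$. Choose the largest $J$ for which this count is at most $n$. Then $K^d\asymp n\lambda_d(n)$. Since $q\le p$, the upper bound in Theorem~\ref{thm1} follows. \qed

\section{Proofs of Theorem~\ref{thm3} and of the lower bound in Theorem~\ref{thm1}}
\label{appC}

The degree of a complex algebraic set means the sum of the degrees of its irreducible components. We use the following standard facts.
\begin{enumerate}
\item[(a)] Degree is subadditive under unions and submultiplicative under intersections. Neither degree nor dimension increases on passing to the Zariski closure of a linear image \citep{He83}. By B\'ezout's theorem, the closure of the image of a polynomial map of degree at most $\Delta$ on $\C^k$ has dimension at most $k$ and degree at most $\Delta^k$.
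\item[(b)] Let $X$ be irreducible of dimension $k$. Its $2k$-dimensional volume in a ball of radius $R$ is at most $(\deg X)\pi^kR^{2k}/k!$. If the center of the ball lies on $X$, the volume is at least $\pi^kR^{2k}/k!$ \citep{Ch89}.
\end{enumerate}

\begin{lemma}
\label{lem:lower}
Let $\mathcal F$ be $\G_n$ or $\G_n^{\rm sh}$. Let $K$ be even, $\Lambda=\{0,\dots,K-1\}^d$, and $N=K^d$. Suppose that all vectors $(\Phi(j/K))_{j\in\Lambda}$ with $\Phi\in\mathcal F$ lie in an algebraic set $X\subset\C^N$ of dimension at most $N/8$ and degree at most $5^N$. Then the worst-case error of $\mathcal F$ is at least $cK^{-r}$.
\end{lemma}

\begin{proof}
Choose $\psi\in C_c^\infty((0,1)^d)$ equal to one on $[\frac14,\frac34]^d$. For a small $c_0>0$, the Sobolev ball contains all the functions
\[
f_\eta(x)=c_0K^{-r}\sum_{j\in\Lambda}\eta_j\psi(Kx-j),\qquad\eta\in[0,1]^N.
\]
Suppose that each $f_\eta$ has $L^1$ distance at most $2^{-d}\delta^2c_0K^{-r}$ from some $\Phi\in\mathcal F$, where $\delta\le1/2$. By averaging, there is $y\in[\frac14,\frac34]^d$ such that the numbers $Y_j=c_0^{-1}K^r\Phi((j+y)/K)$ satisfy $\sum_j|Y_j-\eta_j|\le\delta^2N$. The class $\mathcal F$ is invariant under translations and scalar multiplication, so $Y\in X$. There is also a set $I\subset\Lambda$ of size $N'=N/2$ on which $|Y_j-\eta_j|\le\delta$.

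Let $X_I$ be the Zariski closure of the projection of $X$ to the coordinates in $I$. Take a maximal $2\delta\sqrt{N'}$-separated subset of $\{x\in X_I:|x|\le2\sqrt{N'}\}$. Applying (b) to each component shows that it has at most $5^N(3/\delta)^{N/4}$ points. The vector $\eta_I$ lies within $3\delta\sqrt{N'}$ of the real part of one of them. A real ball of this radius in dimension $N'$ has volume at most $(C\delta)^{N/2}$. Summing over the at most $2^N$ choices of $I$, we obtain
\[
1=\operatorname{vol}[0,1]^N\le2^N5^N(3/\delta)^{N/4}(C\delta)^{N/2}.
\]
This fails when $\delta$ is a sufficiently small absolute constant. The $L^q(\Omega)$ norm dominates the $L^1(\Omega)$ norm, so the lemma follows.
\end{proof}

\emph{Individual covariances.} On the grid $\Lambda/K$, a network in $\G_n$ has the form
\begin{equation}
\Phi(j/K)=\sum_{i=1}^nb_i\prod_{l=1}^dz_{il}^{\,j_l}\prod_{l\le l'}t_{ill'}^{\,j_lj_{l'}}
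\label{grid}
\end{equation}
for suitable real $b_i,z_{il},t_{ill'}$. This is a polynomial map of degree at most $CK^2$ in at most $Cn$ variables. By (a), its image lies in an algebraic set of dimension at most $Cn$ and degree at most $(CK^2)^{Cn}$. Lemma~\ref{lem:lower} applies when $K$ is the least even integer exceeding $C_1(n\log n)^{1/d}$, for a large constant $C_1$. This proves the lower bound in Theorem~\ref{thm1}.

\emph{Shared covariance, lower bound.} Now $t_{ill'}$ does not depend on $i$, so Eq.~\eqref{grid} factors as
\[
\Phi(j/K)=w_ju_j,\qquad w_j=\prod_{l\le l'}t_{ll'}^{\,j_lj_{l'}},\qquad u_j=\sum_{i=1}^nb_iz_i^{\,j},
\]
in multi-index notation. By (a), $w$ lies in a fixed algebraic set $\mathcal W$ of dimension at most $d^2$ and degree at most $(CK^2)^{d^2}$.

Let $m=\lfloor n^{1/d}\rfloor+1$ and $K\ge m$. Since $m^d>n$, some nonzero polynomial $\sum_{\alpha\in\{0,\dots,m-1\}^d}h_\alpha z^\alpha$ vanishes at $z_1,\dots,z_n$. We normalize one of its coefficients to be one. Then
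\begin{equation}
\sum_\alpha h_\alpha u_{j+\alpha}=0\qquad\text{for all }j\in\{0,\dots,K-m\}^d.
\label{rec}
\end{equation}
For each fixed $h\ne0$, these linear equations in $u$ are independent, because multiplication by a nonzero polynomial is injective. Their solution space therefore has dimension $K^d-(K-m+1)^d\le dmK^{d-1}$.

Consider all complex quadruples $(h,w,u,Y)$ such that some $h_\alpha$ equals one, $w\in\mathcal W$, Eq.~\eqref{rec} holds, and $Y_j=w_ju_j$ for all $j\in\Lambda$. The last two conditions consist of at most $2N$ quadratic equations. These quadruples thus form an algebraic set with
\[
\dim\le m^d+d^2+dmK^{d-1},\qquad \deg\le m^d(CK^2)^{d^2}4^N.
\]
By (a), the same bounds hold for the closure of its projection to $Y$. If $K=C_2m$ for a large even constant $C_2$, they are at most $N/8$ and $5^N$. Lemma~\ref{lem:lower} gives $\mathcal E_n^{\rm sh}\gtrsim n^{-r/d}$.

\emph{Shared covariance, upper bound.} We use the classical passage to polynomials \citep{Mh96}. Let $m=\lfloor n^{1/d}\rfloor$, take $A_i=I$, and use the centers $\delta\alpha/2$ with $\alpha\in\{0,\dots,m-1\}^d$. The span of these Gaussians contains the functions
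\[
e^{-|x|^2}\prod_{l=1}^d\Bigl(\frac{e^{\delta x_l}-1}{\delta}\Bigr)^{\alpha_l},
\]
which converge uniformly on $\Omega$ to $e^{-|x|^2}x^\alpha$ as $\delta\to0$. Jackson's theorem for algebraic polynomials, applied to $e^{|x|^2}f$, gives $\mathcal E_n^{\rm sh}\lesssim m^{-r}\lesssim n^{-r/d}$. This proves Theorem~\ref{thm3}. \qed

\end{document}
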